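# The cost of approximating the Bregman distance: Muckenhoupt kernels and sharp iteration bounds for ABPG-VMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Bregman proximal gradient algorithm with variable metric Armijo line search (ABPG-VMA) replaces the Bregman distance by a quadratic form. We ask how many iterations this replacement costs when the kernel and the regularizer are separable. Let $\kappa$ bound the Hessian of the kernel relative to its strong convexity constant. If the second derivative of the kernel is a Muckenhoupt $A_1$ weight, then $N=O(\log\log\kappa)$ iterations achieve an $\Omega(N^{-2})$ fraction of the decrease of one exact Bregman step, in every dimension and for nonconvex objectives. This holds for the unmodified algorithm when the weight is unimodal, and with a random first trial step in general. Without the $A_1$ condition, no monotone step-size rule gives a dimension-free comparison. For the $\ell_p$ kernel with $1<p<2$ and relative condition number $L/\mu$, the worst-case number of iterations needed to halve the optimality gap is $(L/\mu)^{1/(p-1)}$, up to constants and doubly logarithmic factors, provided that the line search may take steps of size $6/L$. The exact method needs $O(L/\mu)$ iterations.

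## 1 Introduction

This paper concerns the composite problem
$$
\min_{x\in\mathbb R^n}\ \Psi(x):=f(x)+g(x),\tag{1}
$$
where $f$ is continuously differentiable and $g$ is convex.

The Bregman proximal gradient algorithm (BPG) solves (1) using the Bregman distance $D_\phi$ of a kernel $\phi$. Its guarantees depend on constants measured relative to $\phi$, such as an $L$ for which $L\phi\pm f$ are convex [2, 3, 11]. For convex $f$, the error after $k$ iterations is $O(LD_\phi(x^*,x^0)/k)$. If $f-\mu\phi$ is convex, the error decays linearly at rate $1-\mu/L$ [11]. These bounds involve neither $n$ nor the size of $\nabla^2\phi$.

Takahashi and Takeda [13] simplified the BPG subproblem by replacing $D_\phi(u,x)$ with $\tilde D_\phi(u,x)=\frac12\langle\nabla^2\phi(x)(u-x),u-x\rangle$. The new subproblem often has a closed-form solution when $\phi$ and $g$ are separable. Fujiki, Takahashi, and Takeda [7], building on Bonettini et al. [4], added a relaxed Armijo test, expanding steps, and a selection rule. They named the result ABPG-VMA and proved its convergence under the Kurdyka–Łojasiewicz property. Their constants depend on a Euclidean Lipschitz constant of $\nabla f$ and on a bound for $\nabla^2\phi$. The leading example in both [7] and [13] is the $\ell_p$ kernel
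$$
\phi(x)=\frac12\|x\|^2+\frac\theta p\|x\|_p^p,\qquad 1<p<2,\quad\theta>0,\tag{2}
$$
whose Hessian is unbounded.

This raises a question: *for which kernels do the relative complexity bounds of BPG survive the approximation, and at what cost?*

For $g\equiv0$, the approximate step is a natural gradient step. Gunasekar et al. [8] describe it and the exact step as two discretizations of one flow. Wilson et al. [14] analyze it under two-sided bounds on $\nabla^2\phi$, and Léger and Aubin-Frankowski [10] under conditions involving third derivatives of $\phi$. Karimireddy et al. [9] obtain linear rates for proximal Newton-type methods under a two-sided Hessian stability condition. For $|z|^p$, their stability constant is the ratio of the extreme second derivatives, and their iteration bound is polynomial in it.

We answer the question for separable $\phi$ and $g$.

1. A dimension-free comparison with one BPG step is possible exactly when the second derivative of the kernel is an $A_1$ weight (Theorems 8 and 11). The Hessian bound $\kappa$ then enters only through $\log\log\kappa$. In particular, the nonconvex complexity of BPG is retained up to a factor $O((\log\log\kappa)^3)$ (Corollary 9).
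2. The convex complexity is not retained. For the kernel (2), the factor $L/\mu$ becomes $(L/\mu)^{1/(p-1)}$, and this exponent is sharp (Corollary 9 and Theorem 12). For the value $p=1.2$ used in [7], the exponent is $5$.

To our knowledge, these are the first iteration bounds for ABPG-type algorithms in terms of the relative constants.

Section 2 collects the required facts on Bregman distances and weights, and Section 3 states the algorithm. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm. Intervals are compact and nondegenerate. For an interval $I$, we write $|I|$ for its length and $w(I)=\int_Iw$.

## 2 Preliminaries

### 2.1 Bregman Distances

For a $\mathcal C^1$ function $\psi$, let $D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$. Expanding the definition gives the three-point identity
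$$
D_\psi(v,x)-D_\psi(v,y)-D_\psi(y,x)=\langle\nabla\psi(y)-\nabla\psi(x),v-y\rangle.\tag{3}
$$
The pair $(f,\phi)$ is *$L$-smad* [3] if $L\phi\pm f$ are convex. This is equivalent to $|D_f|\le LD_\phi$.

**Definition 1 (Separable kernels).** A *separable kernel with weight $w$* is a function $\phi(x)=\sum_ih(x_i)$ such that $h\in\mathcal C^1(\mathbb R)$ and $h'(b)-h'(a)=\int_a^bw$. Here $w:\mathbb R\to[\sigma,+\infty]$ is continuous and locally integrable, and $\sigma>0$.

Thus $\nabla^2\phi(x)=\operatorname{diag}(w(x_i))$ wherever these entries are finite. Allowing the value $+\infty$ includes the kernel (2). For an interval $I$ with endpoints $a$ and $b$, in either order,
$$
\tfrac12|I|^2\min_Iw\le D_h(b,a)\le|I|\,w(I).\tag{4}
$$

### 2.2 Muckenhoupt Weights

**Definition 2 ($A_1$ weights [12]).** For $K\ge1$, we write $w\in A_1(K)$ if $w(I)\le K|I|\min_Iw$ for every interval $I$.

Part (i) of the next lemma is a one-dimensional form of a classical property of these weights [5].

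**Lemma 3.** *Let $w\in A_1(K)$.*

*(i) If $I'\subset I$ share an endpoint and $\tau=|I'|/|I|$, then $\frac\tau Kw(I)\le w(I')\le\tau^{1/K}w(I)$.*

*(ii) $D_\phi(u,x)\le2KD_\phi(x,u)$. If $\nabla^2\phi(x)$ is finite, then $D_\phi(u,x)\le K\tilde D_\phi(u,x)$.*

*(iii) The metric $\rho(a,b)=|\int_a^b\sqrt w|$ satisfies $D_h(b,a)\le K\rho(a,b)^2$ and $\rho(a,b)^2\le Kw(a)(b-a)^2$.*

*Proof.* (i) The left inequality follows from $w(I')\ge\tau|I|\min_Iw$. By reflection, assume that the common endpoint $a$ is the left one. The function $V(s)=w([a,a+s])$ satisfies $V(s)\le KsV'(s)$ almost everywhere. Integrating $(\log V)'\ge1/(Ks)$ gives the right inequality.

(ii) The first claim follows from (4). For the second, integrate $V(s)\le Ksw(a)$.

(iii) For the interval $I$ with endpoints $a$ and $b$, the Cauchy–Schwarz inequality gives
$$|I|^2\min_Iw\le\rho(a,b)^2\le|I|w(I)\le K|I|^2\min_Iw.$$
Combine this with (4). ∎

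Conversely, $D_\phi\le K\tilde D_\phi$ implies $w\in A_1(2K)$. To see this, split $I$ at a minimizer $a$ of $w$ and use $s\,w([a,a+s])\le D_h(a+2s,a)$ and its reflection. So the $A_1$ condition says exactly that a multiple of the approximate distance majorizes the exact one.

**Example 4 (The $\ell_p$ kernel).** For (2), we have $w(z)=1+\theta(p-1)|z|^{p-2}$ and $\sigma=1$. For all intervals $I'\subset I$,
$$
w(I')\le K\Big(\frac{|I'|}{|I|}\Big)^{\nu}|I|\min_Iw\tag{5}
$$
with $K=4/(p-1)$ and $\nu=p-1$. In particular, $w\in A_1(K)$.

Indeed, (5) holds for constants and is preserved under positive linear combinations, so it suffices to treat $|z|^{p-2}$. Let $m=\max_I|z|$. If $m>2|I|$, then $|z|^{p-2}\le2m^{p-2}$ on $I$. Otherwise, combine $\int_{I'}|z|^{p-2}\le2|I'|^{p-1}/(p-1)$ with $|I|^{p-2}\le2m^{p-2}$.

## 3 The Algorithm

The following assumption is in force throughout.

**Assumption A.** The kernel $\phi$ is separable with weight $w$. The function $f$ is $\mathcal C^1$, and $(f,\phi)$ is $L$-smad. The regularizer is $g(x)=\sum_ig_i(x_i)$ with convex $g_i:\mathbb R\to\mathbb R$. Finally, $\Psi^*:=\inf\Psi>-\infty$.

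### 3.1 The Exact Step

Our benchmark is the BPG step of size $1/(32L)$, together with its decrease:
$$
\mathcal T(x)=\operatorname*{argmin}_u\{\langle\nabla f(x),u-x\rangle+g(u)+32LD_\phi(u,x)\},\qquad G(x)=\Psi(x)-\Psi(\mathcal T(x)).
$$
Since $D_f\le LD_\phi$, for every $v$ we have
$$
G(x)\ge g(x)-g(v)-\langle\nabla f(x),v-x\rangle-32LD_\phi(v,x).\tag{6}
$$
Hence $G\ge0$, and $G$ vanishes exactly at stationary points. Up to scaling, the maximum over $v$ of the right-hand side is the stationarity measure given by the Bregman forward-backward envelope [1, 6]. The iteration $x^{k+1}=\mathcal T(x^k)$ satisfies $\min_{k<T}G(x^k)\le(\Psi(x^0)-\Psi^*)/T$.

### 3.2 The Approximate Step and the Line Search

**Algorithm 1.** Fix $c_1,\eta\in(0,1)$, $\lambda>0$, $\delta>1$, $t_{\max}\in[1,\infty)$, and $x^0$ with $\nabla^2\phi(x^0)$ finite. For $k=0,1,\dots$:

1. Compute
$$y^k=\operatorname*{argmin}_u\{\langle\nabla f(x^k),u-x^k\rangle+g(u)+\tilde D_\phi(u,x^k)/\lambda\}.$$
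Set $d^k=y^k-x^k$ and $\Delta_k=g(x^k)-g(y^k)-\langle\nabla f(x^k),d^k\rangle$. Stop if $d^k=0$.
2. Choose $\omega_k\in[1/2,1]$. Call $\tau$ *accepted* if $t=\omega_k\tau$ satisfies
$$
\Psi(x^k+td^k)<\Psi(x^k)-c_1t\big(\Delta_k-\tilde D_\phi(y^k,x^k)/\lambda\big).\tag{7}
$$
3. If $1$ is rejected, let $\tau_k$ be the first accepted number among $\eta,\eta^2,\dots$. Otherwise, try $\min\{\delta^j,t_{\max}\}$ for $j=1,2,\dots$ until a trial is rejected or $t_{\max}$ is accepted, and let $\tau_k$ be the last accepted number. Set $t_k=\omega_k\tau_k$.
4. Set $\hat t_k=\omega_k$ if $\Psi(x^k+\omega_kd^k)<\Psi(x^k+t_kd^k)$, and $\hat t_k=t_k$ otherwise. Put $x^{k+1}=x^k+\hat t_kd^k$.

The choice $\omega_k\equiv1$ is exactly **ABPG-VMA** [7]. In the **randomized variant**, the $\omega_k$ are independent and uniform on $[1/2,1]$. After termination, we extend the sequence with $d^k=0$ and $\hat t_k=t_k=\omega_k$.

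An iteration requires $\nabla^2\phi(x^k)$ to be finite. This will be a hypothesis in the deterministic case, and it holds almost surely in the randomized case by Lemma 6.

## 4 Complexity Analysis

In this section, $w\in A_1(K)$. Define
$$
t_{\min}=\min\Big\{\frac12,\frac{\eta}{\lambda LK}\Big\},\qquad
\mathcal J=\{\eta^j:j\ge0,\ \eta^j\ge t_{\min}\}\cup\{\min\{\delta^j,t_{\max}\}:j\ge0\},
$$
$$
J=|\mathcal J|,\qquad\bar R=4J\log(2K),\qquad\beta=\min\{1,8\lambda Lt_{\min}\},\qquad c_*=\frac{c_1t_{\min}}{17(1+8K^2\lambda Lt_{\max})}.
$$
These constants depend only on $K$, $\lambda L$, and the line search parameters. For $\kappa\ge1$, let
$$
N=\Big\lceil4K\log\big(1+\log(\kappa/\beta)\big)+(4\bar R/\beta)^2+1/\beta\Big\rceil+3.\tag{8}
$$

### 4.1 Properties of the Algorithm

Write $\Delta_k=\sum_i\Delta_{k,i}$, where $\Delta_{k,i}=g_i(x_i^k)-g_i(y_i^k)-\partial_if(x^k)d_i^k$. As in [7], the optimality condition for $y^k$ and the convexity of $g_i$ give
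$$
\Delta_{k,i}\ge w(x_i^k)(d_i^k)^2/\lambda.\tag{9}
$$

**Lemma 5 (Step-size and decrease).** *The line search terminates, $t_{\min}\le\hat t_k\le t_{\max}$, and $\hat t_k/\omega_k\in\mathcal J$. Moreover,*
$$
\Psi(x^k)-\Psi(x^{k+1})\ge\tfrac12c_1t_{\min}\max\{1,\hat t_k\}\Delta_k.
$$

*Proof.* Let $d^k\ne0$. For $0<t\le1$, the convexity of $g$ and Lemma 3(ii) give
$$\Psi(x^k+td^k)\le\Psi(x^k)-t\Delta_k+LKt^2\tilde D_\phi(y^k,x^k).$$
By (9), $\Delta_k-\tilde D_\phi(y^k,x^k)/\lambda\ge\Delta_k/2>0$. Hence (7) holds whenever $t\le\min\{1,1/(\lambda LK)\}$, and so $t_k,\hat t_k\ge t_{\min}$. The decrease is at least $c_1t_k\Delta_k/2$. Finally, $t_k\ge t_{\min}\max\{1,\hat t_k\}$, because $\hat t_k>1$ implies $\hat t_k=t_k$. ∎

Let $I_{k,i}$ be the segment between $x_i^k$ and $x_i^{k+1}$. Set
$$R_{k,i}=\frac{|I_{k,i}|\,w(x_i^{k+1})}{w(I_{k,i})},$$
with $R_{k,i}=0$ if $d_i^k=0$. This ratio compares the weight at the new point with its average along the step. Let $\mathbb E_k$ denote expectation given $\omega_0,\dots,\omega_{k-1}$.

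**Lemma 6 (Weight at the new point).** *For the randomized variant, $\mathbb E_kR_{k,i}\le\bar R/2$ and $\mathbb E_kw(x_i^{k+1})\le2JKw(x_i^k)$.*

*Proof.* Assume $d_i^k\ne0$ and fix $\tau\in\mathcal J$. Let $V(\omega)$ be the integral of $w$ over the segment from $x_i^k$ to the candidate point $x_i^k+\omega\tau d_i^k$. The ratio at this candidate is $\omega V'(\omega)/V(\omega)$. By Lemma 3(i), its mean over $[1/2,1]$ is at most
$$2\log\frac{V(1)}{V(1/2)}\le2\log(2K).$$
The mean of $w$ at the candidate is at most $2Kw(x_i^k)$ by the $A_1$ condition. The point $x_i^{k+1}$ is one of $J$ candidates, so summing over $\tau$ proves both bounds. ∎

The next lemma shows that a large weight can delay a coordinate for only $O(\log\log\kappa)$ iterations.

**Lemma 7 (Escape from large weights).** *Let $0=z_0<z_1<\dots<z_N\le u/2$, with every $w(z_k)$ finite. Put $m=w([0,u])$ and $s_k=z_{k+1}-z_k$, and suppose that $s_k\ge\beta m/w(z_k)$ for all $k<N$. Let $R_k=s_kw(z_{k+1})/w([z_k,z_{k+1}])$. If an index $j\le1/\beta+1$ satisfies $w(z_j)u\le\kappa m$, then*
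$$\sum_{k=j}^{N-2}R_k>\bar R\,(N-1-j).$$

*Proof.* Put
$$
a_k=\frac{w([z_k,z_{k+1}])}m,\qquad r_k=\log\frac u{2s_k}\ge0,\qquad q_k=(R_k/\beta)^{1/2}a_k^{1/4}.
$$
Then $\sum_ka_k\le1$ and $r_j\le\log(\kappa/\beta)$. Lemma 3(i), applied to $[z_k,z_{k+1}]\subset[z_k,u]$, gives $a_k\le e^{-r_k/K}$. For $k\le N-2$, we have $s_{k+1}\ge\beta m/w(z_{k+1})=\beta s_k/(R_ka_k)$. Hence
$$
r_{k+1}\le r_k+\tfrac12\log a_k+2\log q_k\le r_k-\frac{r_k}{2K}+2(q_k-1).
$$
With $P_k=r_k+4K\ge4K$, this yields $P_{k+1}\le P_k\big(1+\frac{q_k-1}{2K}\big)$. Therefore $2K\log(P_{k+1}/P_k)\le q_k-1$.

Let $M=N-1-j$, and suppose that $\sum_{k=j}^{N-2}R_k\le\bar RM$. Summing and applying Hölder's inequality gives
$$
M\le2K\log\frac{P_j}{4K}+\sum_{k=j}^{N-2}q_k\le2K\log\big(1+\log(\kappa/\beta)\big)+(\bar R/\beta)^{1/2}M^{3/4}.
$$
One of the last two terms is at least $M/2$. Thus $M\le\max\{4K\log(1+\log(\kappa/\beta)),(4\bar R/\beta)^2\}$, which contradicts (8). ∎

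### 4.2 Comparison with One Exact Step

We call $w$ *unimodal* if, for some $a$, it is nondecreasing on $(-\infty,a]$ and nonincreasing on $[a,\infty)$. The weight in Example 4 is unimodal.

**Theorem 8 (Comparison with BPG).** *Suppose that Assumption A holds and $w\in A_1(K)$. Let $u=\mathcal T(x^0)$, and assume one of the following.*

*(a) The randomized variant is used, and*
$$
w(x_i^0)|u_i-x_i^0|\le\kappa\,|h'(u_i)-h'(x_i^0)|\quad\text{for all }i.\tag{10}
$$
*Condition (10) holds, in particular, if $\|\nabla^2\phi(x^0)\|\le\kappa\sigma$.*

*(b) ABPG-VMA is used, $w$ is unimodal, and $\|\nabla^2\phi(x^k)\|\le\kappa\sigma$ for $k\le N$.*

*Then*
$$
\mathbb E\big[\Psi(x^0)-\Psi(x^N)\big]\ge\frac{c_*}{N^2}\,G(x^0).
$$

*Proof.* Define
$$
\Lambda_i=g_i(x_i^0)-g_i(u_i)-\partial_if(x^0)(u_i-x_i^0),\qquad E_i=\sum_{k<N}\max\{1,\hat t_k\}\Delta_{k,i},
$$
and let $\Lambda=\sum_i\Lambda_i$ and $E=\sum_iE_i$. Put $m_i=|h'(u_i)-h'(x_i^0)|$. The optimality condition for $u$, together with (4), gives
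$$
\Lambda_i\ge32L\,m_i|u_i-x_i^0|\ge32L\,D_h(u_i,x_i^0).\tag{11}
$$
Hence $G(x^0)\le\Lambda+LD_\phi(u,x^0)\le\frac{33}{32}\Lambda$. By Lemma 5, it remains to bound $\Lambda$ by a multiple of $\mathbb E E$.

*Step 1: three classes of coordinates.* Fix $i$ with $u_i\ne x_i^0$. After a translation and possibly a reflection, assume that $x_i^0=0<u_i$. The function
$$\ell(z)=g_i(0)-g_i(z)-\partial_if(x^0)z$$
is concave, with $\ell(0)=0$ and $\ell(u_i)=\Lambda_i$. Let $b$ be the least positive point with $\ell(b)=\Lambda_i/2$. By concavity, $b\le u_i/2$, and every supergradient of $\ell$ on $[0,b]$ is at least $\Lambda_i/(2u_i)$.

Put $e_k=\partial_if(x^k)-\partial_if(x^0)$. For $k=0,\dots,N-1$, make the following two tests in order, and stop at the first success.

- If $e_k>\Lambda_i/(4u_i)$, call $i$ *blocked at time $k$*.
- If $\max\{y_i^k,x_i^{k+1}\}\ge b$, call $i$ *fast*.

If no test succeeds, call $i$ *slow*.

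Suppose that $0\le x_i^k<b$ and that the first test fails at time $k$. Let $\ell_k(z)=\ell(z)-e_kz$. On $[0,b]$, the slopes of $\ell_k$ are at least half those of $\ell$, so they are at least $\Lambda_i/(4u_i)\ge8Lm_i$. The point $y_i^k$ maximizes $\ell_k(z)-w(x_i^k)(z-x_i^k)^2/(2\lambda)$. Consequently $d_i^k>0$, and
$$
y_i^k<b\quad\Longrightarrow\quad x_i^{k+1}-x_i^k\ge\frac{8\lambda Lt_{\min}m_i}{w(x_i^k)}\ge\frac{\beta m_i}{w(x_i^k)}.\tag{12}
$$
By induction, $0\le x_i^k<b$ at every time at which a test is made.

*Step 2: fast coordinates.* In the situation just described, $\Delta_{k,i}=\ell_k(y_i^k)-\ell_k(x_i^k)$. The concave function $\ell_k$ has a positive supergradient at $y_i^k$, so it increases on $[x_i^k,y_i^k]$. Therefore, for $x_i^k\le z\le\min\{b,\max\{y_i^k,x_i^{k+1}\}\}$,
$$
\ell(z)-\ell(x_i^k)\le2\big(\ell_k(z)-\ell_k(x_i^k)\big)\le2\max\{1,\hat t_k\}\Delta_{k,i}.
$$
For a fast coordinate, take $z=b$ at the stopping time and $z=x_i^{k+1}$ at earlier times. Summing gives $\Lambda_i\le4E_i$.

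*Step 3: blocked coordinates.* Let $\mathcal B$ be the set of coordinates blocked at time $k$. Define $v_i=u_i$ for $i\in\mathcal B$ and $v_i=x_i^k$ otherwise. For $i\in\mathcal B$, the point $x_i^k$ lies in the first half of the segment from $x_i^0$ to $u_i$. Thus (3) gives
$$
\frac18\sum_{i\in\mathcal B}\Lambda_i\le\langle\nabla f(x^k)-\nabla f(x^0),v-x^k\rangle\le L\big(D_\phi(v,x^0)+D_\phi(v,x^k)+D_\phi(x^k,x^0)\big).
$$
Applying (3) to $h$ shows that $D_h(u_i,x_i^k)+D_h(x_i^k,x_i^0)\le D_h(u_i,x_i^0)$ for $i\in\mathcal B$. By (11), the right-hand side above is therefore at most $\frac1{16}\sum_{i\in\mathcal B}\Lambda_i+2LD_\phi(x^k,x^0)$. Hence
$$\sum_{i\in\mathcal B}\Lambda_i\le32LD_\phi(x^k,x^0).$$
Lemma 3(iii), the triangle inequality for $\rho$, and (9) yield
$$
D_\phi(x^k,x^0)\le K^2N\sum_{j<k}\sum_i\hat t_j^{\,2}w(x_i^j)(d_i^j)^2\le K^2N\lambda t_{\max}E.
$$
Summing over $k<N$, the blocked coordinates contribute at most $32K^2N^2\lambda Lt_{\max}E$ to $\Lambda$.

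*Step 4: slow coordinates.* If $i$ is slow, then (12) shows that $z_k=x_i^k$ is a sequence as in Lemma 7.

In case (a), apply the lemma with $j=0$. It gives $\sum_{k\le N-2}R_{k,i}>\bar R(N-1)$. By Lemma 6 and Markov's inequality, this has probability at most $1/2$.

In case (b), a step contained in $(-\infty,a]$ satisfies $w([z_k,z_{k+1}])\ge s_kw(z_k)\ge\beta m_i$. Hence $z_j>a$ for $j=\lfloor1/\beta\rfloor+1$. It follows that $R_{k,i}\le1\le\bar R$ for $k\ge j$. Since $w(z_j)u_i\le\kappa\sigma u_i\le\kappa m_i$, this contradicts Lemma 7. So no coordinate is slow.

In both cases, Steps 2–4 give
$$\Lambda/2\le(4+32K^2N^2\lambda Lt_{\max})\,\mathbb EE.$$
Lemma 5 and $G(x^0)\le\frac{33}{32}\Lambda$ complete the proof. ∎

### 4.3 Iteration Complexity

Fix $\nu\in(0,1]$ such that (5) holds whenever $I'\subset I$ share an endpoint. By Lemma 3(i), $\nu=1/K$ is always admissible. For the $\ell_p$ kernel, we take $K=4/(p-1)$ and $\nu=p-1$.

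Let $\Omega_T$ be the event that $\|\nabla^2\phi(x^k)\|\le\kappa\sigma$ for all $k\le T$.

**Corollary 9 (Iteration complexity).** *Suppose that Assumption A holds and $w\in A_1(K)$. Use the randomized variant, or use ABPG-VMA if $w$ is unimodal. Let $T$ be a positive multiple of $N$.*

*(i) We have*
$$\mathbb E\Big[1_{\Omega_T}\min_{k<T}G(x^k)\Big]\le\frac{N^3\,(\Psi(x^0)-\Psi^*)}{c_*T}.$$

*(ii) If $f-\mu\phi$ is convex for some $\mu>0$, then*
$$
\mathbb E\big[1_{\Omega_T}(\Psi(x^T)-\Psi^*)\big]\le\exp\Big(-\frac{c_*T}{2N^3}\Big(\frac{\mu}{128KL}\Big)^{1/\nu}\Big)\,(\Psi(x^0)-\Psi^*).
$$

*Proof.* Apply Theorem 8 starting from $x^0,x^N,\dots,x^{T-N}$. In the deterministic case, its hypothesis holds on $\Omega_T$. In the randomized case, apply it conditionally at time $jN$ on the event $\Omega_{jN}\supset\Omega_T$. Summing the decreases proves (i).

For (ii), let $x^*$ be the minimizer, so that $\Psi(x)-\Psi^*\ge\mu D_\phi(x,x^*)$. Let $v=x+\tau(x^*-x)$ with $0<\tau\le1$. By (4) and (5),
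$$D_\phi(v,x)\le2K\tau^{1+\nu}D_\phi(x,x^*).$$
Convexity and (6) then give
$$
G(x)\ge\tau\big(1-64K(L/\mu)\tau^\nu\big)(\Psi(x)-\Psi^*).
$$
Take $\tau=(\mu/(128KL))^{1/\nu}$. Each group of $N$ iterations then multiplies the expected gap, restricted to the events above, by at most $1-c_*\tau/(2N^2)$. ∎

**Remark 10 (The role of $\kappa$).** The randomized variant needs no a priori bound on the Hessians. Lemma 6 and Markov's inequality give
$$\mathbb P(\Omega_T^c)\le\frac{2n(2JK)^T\|\nabla^2\phi(x^0)\|}{\kappa\sigma}.$$
So failure probability $\zeta$ is achieved with $N=O\big(\log T+\log\log(3n\|\nabla^2\phi(x^0)\|/(\sigma\zeta))\big)$.

The order of $N$ in Theorem 8 cannot be reduced. Take $n=1$, the kernel (2), $f(x)=h(x)-x$, $g\equiv0$, and $x^0\downarrow0$. Then $G(x^0)$ stays bounded away from zero. As long as $x^k$ is small, $0<x^{k+1}\le C(x^k)^{2-p}$. After a small multiple of $\log\log(1/x^0)$ iterations, the decrease is therefore still $O(\exp(-\sqrt{\log(1/x^0)}))$.

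## 5 Lower Bounds

### 5.1 Necessity of the Muckenhoupt Condition

The next theorem is the converse of Theorem 8(a), and it covers every monotone step-size rule. It applies, for example, to $h(z)=z^2/2+z^4/4$. Karimireddy et al. [9] give a two-dimensional example in which one coordinate spoils a Newton line search for one iteration. We use a hierarchy of such coordinates.

**Theorem 11 (Necessity).** *Suppose that $w\notin A_1(K)$ for every $K$. For every integer $N\ge1$ and every $\varepsilon>0$, there are $n$ and $b,x^0\in\mathbb R^n$ with the following properties for $f=\phi-\langle b,\cdot\rangle$, $g\equiv0$, and $L=1$.*

*Condition (10) holds with $\kappa=2$, and $G(x^0)>0$. Every sequence*
$$x^{k+1}=x^k-\alpha_k\nabla^2\phi(x^k)^{-1}\nabla f(x^k),\qquad\alpha_k\ge0,$$
*with $f(x^k)\le f(x^0)$ for $k\le N$ satisfies $f(x^0)-f(x^N)\le\varepsilon G(x^0)$.*

*Proof.* The coordinates interact only through the step-sizes. A coordinate is specified by its starting point $a$ and its function $F(z)=h(z)-bz$. Its gap is $\Gamma=F(a)-\min F$.

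*Guard coordinates.* Given $\alpha>0$ and $Y>0$, we construct a coordinate satisfying (10) with $\kappa=1$, and a number $\alpha'\in(0,\alpha]$, with the following property:

> If at most $N$ steps of size at most $\alpha'$ are followed by a step of size greater than $\alpha$, then $F$ ends at least $Y\Gamma$ above $F(a)$.

Let $K\ge(6+3Y)/\alpha$, and choose $I$ with $w(I)\ge K|I|\min_Iw$. Split $I$ at a minimizer $a$ of $w$. One of the two parts satisfies the same inequality, so by reflection we may assume that $I=[a,a+l]$.

Put $\pi=w(a)l$, and choose $b$ so that $F'(a)=-3\pi/\alpha$. Then $F'(a+l)\ge(K-3/\alpha)\pi>0$. Hence the minimizer of $F$ and the BPG point both lie in $I$. This gives (10) with $\kappa=1$, and also $0<\Gamma\le3\pi l/\alpha$. For $z\ge a+2l$,
$$F(z)-F(a)\ge(K-6/\alpha)\pi l\ge Y\Gamma.$$
A step of size $\alpha$ from $a$ lands at $a+3l$. By continuity, every step of size at least $\alpha$ from a small neighborhood of $a$ lands beyond $a+2l$. Choose $\alpha'$ so that $N$ steps of size at most $\alpha'$ stay in that neighborhood.

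*Assembly.* Choose a main coordinate with $w(a)<\infty$ and with $b\ne h'(a)$ so close to $h'(a)$ that (10) holds with $\kappa=2$. Let $\Gamma_*$ be its gap and $G_*>0$ its BPG decrease. Choose $\bar\alpha_{N-1}>0$ so that $N$ steps of size at most $\bar\alpha_{N-1}$ decrease its function by at most $\varepsilon G_*/2$.

Fix $Y>4N(\Gamma_*+\varepsilon G_*)/(\varepsilon G_*)$. For $k=N-1,\dots,0$, construct a guard for $(\bar\alpha_k,Y)$. Call its gap $\Gamma_k$, and set $\bar\alpha_{k-1}=\alpha'$. Take $n_*$ copies of the main coordinate and $n_k$ copies of guard $k$, where
$$\frac{\varepsilon n_*G_*}{4N}\le n_k\Gamma_k\le\frac{\varepsilon n_*G_*}{2N}.$$
Such integers exist when $n_*$ is large.

Suppose that $k<N$ is the first index with $\alpha_k>\bar\alpha_k$. At time $k+1$, the copies of guard $k$ have raised $f$ by at least $Yn_k\Gamma_k$. This exceeds the sum of all the gaps, which contradicts $f(x^{k+1})\le f(x^0)$. Thus $\alpha_k\le\bar\alpha_k\le\bar\alpha_{N-1}$ for all $k<N$. The main coordinates and the guards each contribute a decrease of at most $\varepsilon n_*G_*/2$, while $G(x^0)\ge n_*G_*$. ∎

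### 5.2 Sharpness of the Exponent for the $\ell_p$ Kernel

**Theorem 12 (Sharp exponent).** *Let $\phi$ be the kernel (2) and $g\equiv0$. There are $c_0,C_0,\mu_0>0$, depending only on $p$ and $\theta$, with the following property.*

*Take any parameters of ABPG-VMA with $\alpha:=\lambda t_{\max}\ge6/L$, and any $0<\mu\le\mu_0/\alpha$. Then there are $n$, $x^0$, and $f$, with $(f,\phi)$ $L$-smad and $f-\mu\phi$ convex, such that*
$$
f(x^k)-\min f\ge\tfrac12\big(f(x^0)-\min f\big)>0,\qquad\|\nabla^2\phi(x^k)\|\le C_0(\alpha\mu)^{-\frac{2-p}{p-1}}
$$
*for all $k\le c_0(\alpha\mu)^{-1/(p-1)}$.*

The construction uses a smoothed cone in the plane, in the spirit of Wolfe's zigzag example [15]. On it, the approximate step has a 2-cycle far from the minimizer. We take many copies. Half of them stay on the cycle. The others leave it one after another, and they supply the decrease that the line search requires.

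*Proof.* Replacing $(f,\lambda,L,\mu)$ with $(\alpha f,\lambda/\alpha,\alpha L,\alpha\mu)$ leaves the iterates unchanged. We may therefore assume that $\lambda t_{\max}=1$ and $L\ge6$. Below, $\mu$ is sufficiently small, $K=4/(p-1)$, and all implicit constants depend only on $p$ and $\theta$.

*Step 1: a function of two variables.* For small $\xi>0$, define $r>0$ by $w(\xi+r)=w(\xi)/4$, and put $B=rw(\xi)$. As $\xi\downarrow0$, we have $r/\xi\to4^{1/(2-p)}-1>3$ and $B\asymp\xi^{p-1}$. By continuity, we can choose $\xi$ so that $B=40h'(4)\mu$. Then $\xi\le r\le1$ and $\xi\asymp r\asymp\mu^{1/(p-1)}$.

Define
$$
W(z)=w(\xi+z),\quad H(z)=h'(\xi+z)-h'(\xi),\quad\Theta(z)=zW(z)-\mu H(z),\quad A=B+\Theta(r).
$$
Since $rW(r)=B/4$ and $0\le H(r)\le B$, we have $1.2B\le A\le1.25B$. For $z\ge0$, we have $-(2-p)W(z)\le zW'(z)\le0$. Hence $zW(z)$ is increasing on $[0,\infty)$, and $0\le\Theta'\le W(0)$ there.

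Use the coordinates $v=x-(\xi,\xi)\in\mathbb R^2$, and write $[v]=\max\{r,\|v\|\}$. Let $U$ be the convex Huber function with $\nabla U(v)=v/[v]$. Set
$$
F(v)=AU(v)-B(v_1+v_2)+\mu\sum_{i=1}^2D_h(\xi+v_i,\xi),
$$
so that $\partial_iF(v)=Av_i/[v]-B+\mu H(v_i)$.

The function $F-\mu\phi$ is convex. The local Lipschitz constant of $A\nabla U$ at $v$ is at most $A/[v]$. Since $|\xi+v_i|\le\xi+[v]$,
$$
\frac A{[v]}\le\frac A{rW(r)}\,W([v])\le5w(\xi+v_i),\qquad i=1,2.
$$
Comparing second derivatives along lines shows that $(5+\mu)\phi-F$ is convex. Thus $(F,\phi)$ is $6$-smad.

*Step 2: a cycle in an invariant quadrant.* The step with $t=t_{\max}$ is the map
$$
S(v)_i=v_i-\frac{\partial_iF(v)}{W(v_i)}=\frac{\Theta(v_i)+B-Av_i/[v]}{W(v_i)}.
$$
It exchanges $(0,r)$ and $(r,0)$, and it is continuous on $\mathbb R_+^2$.

It also maps $\mathbb R_+^2$ into itself. Indeed, $v_i/[v]\le\min\{1,v_i/r\}$. If $v_i\ge r$, then $\Theta(v_i)+B\ge A$. If $0\le v_i\le r$, then
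$$\Theta(v_i)+B\ge A-(r-v_i)W(0)=A-(1-v_i/r)B\ge Av_i/r.$$

*Step 3: the slope at the end of a step.* For $v\in\mathbb R_+^2$, let $s=S(v)-v$ and
$$Q(v)=\sum_iW(v_i)s_i^2=-\langle\nabla F(v),s\rangle\ge W([v])\|s\|^2.$$
We claim that
$$
\langle\nabla F(S(v)),s\rangle\le-\tfrac34Q(v)+C_1\mu\xi.\tag{13}
$$
The function $[\cdot]$ is $1$-Lipschitz, so $\|\nabla U(v+s)-\nabla U(v)\|\le2\min\{1,\|s\|/[v]\}$. Together with the $A_1$ condition, this gives
$$
\langle\nabla F(v+s)-\nabla F(v),s\rangle\le\mu KQ(v)+2A\min\{\|s\|,\|s\|^2/[v]\}.
$$
The first term is at most $Q(v)/8$. If $[v]W([v])\ge16A$, so is the second.

Otherwise, $[v]\ge\xi$ gives $\theta(p-1)2^{p-2}[v]^{p-1}\le[v]W([v])<16A$, and so $[v]=O(\xi)$. Then $\|\nabla F(v)\|=O(\mu)$ and $\|s\|=O(\mu\xi^{2-p})=O(\xi)$. The second term is now $O(\mu\xi)$, which proves (13).

*Step 4: progress away from the cycle.* For $\|v\|\le3$,
$$
\partial_1F(v)+\partial_2F(v)\le\sqrt2A-2B+2\mu h'(4)\le-B/6.\tag{14}
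$$
By symmetry and (14), the unique minimizer $v^*$ of $F$ lies on the positive diagonal and satisfies $\|v^*\|>3$.

Now let $v\in\mathbb R_+^2$ with $1\le\|v\|\le3$, and assume by symmetry that $v_1\ge v_2$. If $v_2\le\|v\|/3$, then $\partial_1F(v)\ge\frac{\sqrt8}3A-B\ge B/12$. Otherwise, both coordinates are at least $1/3$, and we use (14). In either case, some $i$ satisfies $v_i\ge1/3$ and $|\partial_iF(v)|\ge B/12$. Moreover, $\|\nabla F(v)\|=O(\mu)$ and $W\ge1$. Hence
$$
Q(v)\ge c_2\mu^2,\qquad\|S(v)-v\|\le C_2\mu.\tag{15}
$$

*Step 5: the starting point.* Put
$$P=\Big\lfloor\frac1{C_2\mu}\Big\rfloor,\qquad M=\Big\lfloor\frac{c_2\mu}{8C_1\xi}\Big\rfloor.$$
Since $p<2$, both tend to infinity as $\mu\downarrow0$, and $MP\asymp1/\xi\asymp\mu^{-1/(p-1)}$.

Fix $j\in\{0,\dots,M-1\}$. The continuous function $v\mapsto\|S^{jP}(v)\|$ equals $r$ at $(0,r)$ and exceeds $3$ at $v^*$. So it equals $2$ at some point $v^{(j)}$ of the segment between them. By (15),
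$$1\le\|S^k(v^{(j)})\|\le3\qquad\text{for }jP\le k<(j+1)P.$$

Let $f$ be the sum of $2M$ copies of $F$ in separate pairs of variables, so that $n=4M$. Start $M$ copies at $(0,r)$ and the others at $v^{(0)},\dots,v^{(M-1)}$.

*Step 6: the run of ABPG-VMA.* We prove by induction that, for $k<MP$, iteration $k$ applies $S$ to every copy. Let $s=t_{\max}d^k$, and let $Q$ be the sum of $Q(v)$ over all copies. Step 5 and (15) give $Q\ge c_2\mu^2\ge8MC_1\mu\xi$. Summing (13) yields
$$\langle\nabla f(x^k+s),s\rangle\le-\tfrac34Q+2MC_1\mu\xi\le-Q/2.$$
By convexity, $\tau\mapsto f(x^k+\tau s)$ has derivative at most $-Q/2$ on $[0,1]$. Hence
$$f(x^k+td^k)\le f(x^k)-\lambda tQ/2\qquad\text{for }0<t\le t_{\max}.$$
On the other hand, $\Delta_k-\tilde D_\phi(y^k,x^k)/\lambda=\lambda Q/2$. As $c_1<1$, every trial satisfies (7), and so $t_k=t_{\max}$. Since $f$ decreases along the segment, the selection rule keeps this step. This completes the induction.

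Let $\Gamma=F(0,r)-F(v^*)=F(r,0)-F(v^*)>0$. By convexity, $F(v^{(j)})\le F(0,r)$, so the initial gap is at most $2M\Gamma$. For $k\le MP$, the copies on the cycle keep the gap at least $M\Gamma$. Finally, every coordinate of $x^k$ is at least $\xi$, so $\|\nabla^2\phi(x^k)\|\le w(\xi)\asymp\mu^{-(2-p)/(p-1)}$. ∎

Fix $p$, $\theta$, $\lambda L$, and the line search parameters, with $\lambda Lt_{\max}\ge6$. Consider runs whose Hessians obey the bound in Theorem 12. By that theorem and Corollary 9(ii), the worst-case number of iterations needed to halve the gap lies, as $L/\mu\to\infty$, between
$$
\Omega\big((L/\mu)^{1/(p-1)}\big)\qquad\text{and}\qquad O\big((L/\mu)^{1/(p-1)}(\log\log(L/\mu))^3\big).
$$

**Remark 13 (Comparison with exact steps).** By Lemma 3(ii), $D_\phi(x^*,x^0)\le2K(f(x^0)-\min f)/\mu$. Taking $k$ maximal in Theorem 12 therefore gives
$$f(x^k)-\min f=\Omega\big(D_\phi(x^*,x^0)/(\alpha k^{p-1})\big).$$
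So the $O(1/k)$ bound of BPG also fails for ABPG-VMA.

The loss comes from the approximation and is not explained by the step length alone. Suppose that exact steps $\nabla\phi(x^{k+1})=\nabla\phi(x^k)-\alpha\nabla f(x^k)$ pass the corresponding Armijo test
$$f(x^k)-f(x^{k+1})\ge\tfrac{c_1}2\langle\nabla f(x^k),x^k-x^{k+1}\rangle.$$
Then (3) gives
$$\alpha\big(f(x^k)-\min f\big)\le D_\phi(x^*,x^k)-D_\phi(x^*,x^{k+1})+\tfrac{2\alpha}{c_1}\big(f(x^k)-f(x^{k+1})\big).$$
Summing shows that the gap halves within $O(K/(\alpha\mu)+1/c_1)$ iterations.

**Remark 14 (Smooth kernels).** Theorem 12 does not rely on the singularity at zero. Once $\xi$ is chosen, replace $w$ with $\min\{w,w(\xi)\}$. Inequality (5) and the proof remain valid. The kernel is then $\mathcal C^2$, and the instance satisfies all the assumptions of [7].

## 6 Conclusion

For separable problems, the $A_1$ condition decides whether approximate Bregman steps can replace exact ones at a dimension-free cost. Under this condition, the cost for finding stationary points is a power of $\log\log\kappa$. For relatively strongly convex problems with the $\ell_p$ kernel, the cost is polynomial: the exponent of $L/\mu$ rises from $1$ to $1/(p-1)$.

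The constants in our upper bounds are not optimized, and the starting point in Theorem 12 is a worst-case one. We have not determined the sharp exponent when $\lambda Lt_{\max}<6$, or for the randomized variant. Nonseparable kernels or regularizers, and kernels whose domain has a boundary, are not covered.
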